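# Exact and quantitative criteria for falsifying causal structures from limited marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budroni, Miklin, and Chaves gave a sufficient condition for a Bayesian network or a Markov random field to be unfalsifiable when only some marginals are accessible. We give a necessary and sufficient condition, and determine how strong a falsification can be. Both questions are governed by the length $\ell$ of the shortest chain of measured marginals that bypasses an independence relation of the structure, a number computable in cubic time. The structure is falsifiable exactly when $\ell$ is finite. For $n$ variables with arbitrary finite alphabets, the largest statistical distance between data and model then lies between $1/\ell$ and $O(\log n\log\log n)/\ell$. The lower bound is attained, and the factor $\log n$ cannot be removed. For marginals of quantum states we find the largest distance exactly, even in the presence of hidden nodes: it is the value of a minimum multicut.

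## I. Introduction

A causal hypothesis constrains the joint distribution of a set of variables, but an experiment often reveals only some marginals of that distribution. Before collecting data, one would like to know whether these marginals could ever contradict the hypothesis. If they could, one would also like to know whether the contradiction can be large enough to detect.

Budroni, Miklin, and Chaves [1] studied the first question by means of adhesivity, the gluing of distributions along their common variables [2,3]. Their main theorem, Th. 4 of Ref. [1], compares the independence relations $\mathcal I(\mathcal G)$ of a causal structure with the relations $\mathcal I(\mathcal T_i)$ of the acyclic hypergraphs extending the marginal scenario. It distinguishes three cases. In case (i), $\mathcal I(\mathcal G)\subset\mathcal I(\mathcal T_i)$ for some $i$, and the structure is proven to be unfalsifiable. In case (ii), $\mathcal I(\mathcal T_i)\subset\mathcal I(\mathcal G)$ for all $i$, and case (iii) collects the remaining possibilities. In the last two cases falsification is said to be possible, but no general construction of falsifying data is given. We will see that both contain unfalsifiable structures not covered by case (i).

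Several neighboring problems have been studied. One is the merging of causal models defined on overlapping sets of variables [4]. Another is the classification of structures with hidden nodes when the full observed distribution is available [5,6]. In information theory, adhesivity has been extended to the maximum entropy method [7]. For quantum Markov networks [8], one can ask whether given reduced states have a Markov extension [9], or force the entanglement of an unmeasured pair [10]. To our knowledge, none of these works classifies the falsifiable pairs of a structure and a marginal scenario, or determines the size of the largest violation.

Here we address both questions, for all the structures and scenarios considered in Th. 4 of Ref. [1] and for their quantum Markov analogues.

## II. Summary of the results

Suppose that the structure requires $A$ and $B$ to be independent given $C$. A *witness* is a path from $A$ to $B$ that avoids $C$ and whose consecutive nodes are measured together. Let $\ell$ be the length of the shortest witness. Let $\delta$ be the largest total variation distance that an experiment can exhibit between its data and the model.

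Our main result (Th. 3) states that the structure is unfalsifiable if and only if there is no witness, and that otherwise
$$
\frac1\ell\;\le\;\delta\;\le\;\frac{10\ln(2n)\,\ln\log_2(2n)}{\ell}.
$$
The criterion is the same for probabilities and for entropies, and does not depend on the alphabets. The upper bound is an approximate form of adhesivity (Th. 2): if all witnesses are long, the structure reproduces exactly all but a small fraction of the marginals of any distribution. It implies a lower bound on the number of runs of any adaptive test (Obs. 1).

For quantum states, with independence defined by vanishing conditional mutual information, we obtain an equality (Th. 4). The largest distance is the least weight of marginals that must be discarded to disconnect all pairs of nonadjacent nodes.

Section III fixes the notation. Section IV constructs exact and approximate extensions of marginals, and Sec. V proves the two falsifiability theorems. Section VI compares them with Ref. [1] and shows that the classical bounds are optimal up to a factor $O(\log\log n)$. Section VII lists what remains open.

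## III. Preliminary notions

### A. Marginal scenarios and causal structures

Let $V=\{1,\dots,n\}$ with $n\ge2$. Each variable $X_v$ has a finite alphabet containing $0$ and $1$. A *marginal scenario* $\mathcal M$ is a family of nonempty subsets of $V$, called *contexts*, whose union is $V$. For $\mathcal E\subset\mathcal M$, the 2-section $[\mathcal E]_2$ is the graph on all of $V$ in which two nodes are adjacent if a context of $\mathcal E$ contains both. Paths have distinct nodes, and their length is the number of edges. The symbol $\subset$ allows equality.

A *causal structure* $\mathcal G$ is either an undirected graph on $V$, describing a Markov random field (MRF), or a directed acyclic graph (DAG) on $V$. The set $\mathcal I(\mathcal G)$ consists of the relations $(A\perp B|C)$, for disjoint $A,B,C$, such that $C$ separates, respectively $d$-separates, $A$ from $B$. A distribution is *compatible* with $\mathcal G$ if it satisfies all of them. For a DAG, this is equivalent to the usual factorization [11].

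We number the nodes of a DAG so that arrows go from earlier to later nodes, and use two standard facts [11].

- If $a<b$ are nonadjacent, then $(a\perp b|\mathrm{Pa}_b)\in\mathcal I(\mathcal G)$, where $\mathrm{Pa}_b$ is the set of parents of $b$.
- A path of $\mathcal G$ from $A$ to $B$ that has no colliders and avoids $C$ rules out $d$-separation.

### B. The falsifiability gap

As in Ref. [1], the data are the marginals $P_M$, $M\in\mathcal M$, of a joint distribution $P$. They *falsify* $\mathcal G$ if no compatible $Q$ on the same alphabets has these marginals.

Suppose that each run of the experiment measures the context $M$ with probability $w_M$, as is customary in assessing the strength of Bell tests [12]. Write $d$ for the total variation distance and $w(\mathcal F)=\sum_{M\in\mathcal F}w_M$. We define the *gap* by
$$
\delta_w=\sup_P\ \inf_{Q\text{ compatible}}\ \sum_{M\in\mathcal M}w_M\,d(P_M,Q_M),\qquad \delta=\sup_w\delta_w. \tag{1}
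$$
The supremum over $P$ includes the choice of alphabets. The sum in Eq. (1) is the total variation distance between the two distributions of the record of one run, namely the context and its outcome.

We write $\Gamma^*$ for the closed entropy cone, $L_{\mathcal G}$ for the subspace defined by $\mathcal I(\mathcal G)$, and $\Pi_{\mathcal M}$ for the projection onto the entropies of subsets of contexts.

### C. Witnesses

Let $K$ be an undirected graph on $V$. A path $v_0,\dots,v_k$ of $K$ is a *witness* if, for some $(A\perp B|C)\in\mathcal I(\mathcal G)$, it starts in $A$, ends in $B$, and avoids $C$. Thus $K$ has no witness exactly when $\mathcal I(\mathcal G)\subset\mathcal I(K)$. We denote by $\ell$ the least length of a witness in $[\mathcal M]_2$, with $\ell=\infty$ if there is none.

For an MRF, $\ell=\infty$ if $[\mathcal M]_2$ is a subgraph of $\mathcal G$. Otherwise $\ell=1$, since two nonadjacent nodes are separated by all the others.

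For a DAG, call a path of $K$ a *fill path* if its ends are nonadjacent in $\mathcal G$ and all its interior nodes are later than both ends. The name comes from sparse Gaussian elimination [13].

**Lemma 1.** *Let $\mathcal G$ be a DAG. Every fill path is a witness, and every witness contains a fill path.*

*Proof.—* A fill path with ends $a<b$ avoids $\mathrm{Pa}_b$, so it is a witness.

Conversely, suppose that a witness for $(A\perp B|C)$ contains no fill path, and let $u$ be its earliest node. Walk from $v_0$ to $u$, and record each node that is earlier than all those visited before it. This gives $v_0=u_0>u_1>\dots>u_p=u$. The nodes met strictly between $u_i$ and $u_{i+1}$ are later than both. Since this segment is not a fill path, $\mathcal G$ contains the arrow $u_{i+1}\to u_i$.

We obtain a directed path from $u$ to $v_0$ and, in the same way, one from $u$ to $v_k$. They share only $u$ and use only nodes of the witness. Together they form a path from $A$ to $B$ that has no colliders and avoids $C$, a contradiction. $\square$

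Hence $\ell$ is the length of a shortest fill path. To compute it, run a breadth-first search from each $b$ within $\{b,\dots,n\}$, and look for one further edge to an earlier nonparent of $b$. Given $[\mathcal M]_2$, this takes $O(n^3)$ steps.

## IV. Adhesivity beyond acyclic scenarios

### A. Exact extensions

Ref. [1] imposes the independence relations of one triangulation of $[\mathcal M]_2$ at a time. In fact no triangulation is needed. The following statement is known from log-linear models and from the maximum entropy method [7,14]. We include a proof that allows vanishing probabilities.

**Theorem 1.** *For every $P$ and every $\mathcal E\subset\mathcal M$, there is a distribution $Q$ that satisfies $\mathcal I([\mathcal E]_2)$ and has $Q_M=P_M$ for all $M\in\mathcal E$.*

*Proof.—* Let $Q$ maximize the entropy on the nonempty compact set of distributions with these marginals. Suppose that $C$ separates $A$ from $B$. Enlarge $A$ and $B$ so that $A,B,C$ partition $V$ and no edge joins $A$ to $B$. Every context of $\mathcal E$ then lies in $A\cup C$ or in $B\cup C$. The adhesive extension $Q'=Q_{A\cup C}Q_{B\cup C}/Q_C$, with $0/0=0$, therefore has the required marginals. Its entropy is $H(Q)+I(A:B|C)_Q$, so maximality gives $I(A:B|C)_Q=0$. $\square$

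### B. Approximate extensions

Call $\mathcal F\subset\mathcal M$ a *cut* if $[\mathcal M\setminus\mathcal F]_2$ has no witness, and put
$$
\Lambda_n=10\ln(2n)\,\ln\log_2(2n).
$$

**Theorem 2.** *If $\ell<\infty$, then for every $w$ there is a cut $\mathcal F$ with $w(\mathcal F)\le\Lambda_n/\ell$. For every cut $\mathcal F$ and every $P$, some compatible $Q$ has $Q_M=P_M$ for all $M\notin\mathcal F$.*

Dividing $[\mathcal M]_2$ into pieces of small diameter would not be enough. The ends of a long fill path may be close to each other through early nodes. We need to control distances in all the sets $V_t=\{t,\dots,n\}$ at once. We do so by adapting the region-growing argument of Seymour [15].

**Lemma 2.** *For every $w$ and every integer $r\ge1$, there is $\mathcal F\subset\mathcal M$ with $w(\mathcal F)\le\Lambda_n/(5r)$ and the following property. For every $t$, two nodes joined within $V_t$ by a path of $[\mathcal M\setminus\mathcal F]_2$ are joined within $V_t$ by a path of $[\mathcal M]_2$ of length at most $2r$.*

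*Proof.—* An *instance* is a pair $(U,\mathcal E)$ with $\emptyset\ne U\subset V$ and $\mathcal E\subset\mathcal M$. Its graph $K$ is the restriction of $[\mathcal E]_2$ to $U$. Its volume is
$$
\mu=w(\mathcal E)+|U|/n\in[1/n,2].
$$
Set
$$
\lambda=\frac{\ln\log_2(2n)}{r},\qquad g(\mu)=\mu\left[1-(n\mu)^{-\lambda}\right].
$$
The function $g$ is nonnegative and nondecreasing for $\mu\ge1/n$. We show by induction on $|U|$ that some $\mathcal F\subset\mathcal E$ with $w(\mathcal F)\le g(\mu)$ has the stated property, with $\mathcal M$ replaced by $\mathcal E$ and $V_t$ by $U\cap V_t$. This suffices, since $g(2)\le2\lambda\ln(2n)=\Lambda_n/(5r)$. For $|U|=1$, take $\mathcal F=\emptyset$.

Suppose first that $K$ has diameter at most $2r$. Apply the inductive hypothesis to $(U\setminus\{\min U\},\mathcal E)$, whose volume is smaller. This settles $t>\min U$, and the diameter bound settles $t\le\min U$.

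Otherwise, $K$ has two nodes at distance greater than $2r$, possibly infinite. Taking one of them as center, let $U_j$ be the ball of radius $j$ in $K$, let
$$
\mathcal E_j=\{M\in\mathcal E:\ \emptyset\ne M\cap U\subset U_j\},
$$
and let $\mu_j$ be the volume of $(U_j,\mathcal E_j)$. The instances of radius $r$ around the two centers share neither nodes nor contexts. We may therefore choose the center so that $\mu_r\le\mu/2$.

The numbers $y_j=\ln(\mu/\mu_j)$ satisfy $\ln(2n)\ge y_0\ge\dots\ge y_r\ge\ln2$. Hence, for some $j<r$, we have $y_{j+1}\ge e^{-\lambda}y_j\ge(1-\lambda)y_j$. Exponentiating $y_j-y_{j+1}\le\lambda y_j$ gives
$$
\mu_j(n\mu_j)^{-\lambda}\ge\mu_{j+1}(n\mu)^{-\lambda}. \tag{2}
$$

Let $U'=U\setminus U_j$, which contains the other center. Let $\mathcal F_0$ consist of the contexts of $\mathcal E$ meeting both $U_j$ and $U'$, and put $\mathcal E'=\mathcal E\setminus(\mathcal E_j\cup\mathcal F_0)$. Since $\mathcal F_0\subset\mathcal E_{j+1}\setminus\mathcal E_j$, the volume of $(U',\mathcal E')$ is
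$$
\mu'=\mu-\mu_j-w(\mathcal F_0)\ge\mu-\mu_{j+1}.
$$

Take $\mathcal F$ to be the union of $\mathcal F_0$ and the families given by the inductive hypothesis for $(U_j,\mathcal E_j)$ and $(U',\mathcal E')$. Any path in $U$ that survives the removal of $\mathcal F$ lies in one of these two instances, so the property holds. By Eq. (2) and $\mu'\le\mu$,
$$
\begin{aligned}
w(\mathcal F)&\le w(\mathcal F_0)+g(\mu_j)+g(\mu')\\
&=\mu-\mu_j(n\mu_j)^{-\lambda}-\mu'(n\mu')^{-\lambda}\\
&\le\mu-(\mu_{j+1}+\mu')(n\mu)^{-\lambda}\le g(\mu).\qquad\square
\end{aligned}
$$

*Proof of Theorem 2.—* If $\ell\le3$, take $\mathcal F=\mathcal M$, which is allowed because $\Lambda_n>3$. This covers all MRFs.

For a DAG with $\ell\ge4$, apply Lemma 2 with $r=\lfloor\ell/2\rfloor-1\ge\ell/5$. Suppose that $[\mathcal M\setminus\mathcal F]_2$ has a fill path $a,v_1,\dots,b$ with $a<b$, where possibly $v_1=b$. Its segment from $v_1$ to $b$ lies in $V_b$. It can therefore be replaced by a path of $[\mathcal M]_2$ within $V_b$ of length at most $2r\le\ell-2$. The result is a fill path of $[\mathcal M]_2$ of length less than $\ell$, which is impossible. By Lemma 1, $\mathcal F$ is a cut.

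The last assertion is Th. 1 with $\mathcal E=\mathcal M\setminus\mathcal F$. $\square$

## V. Indistinguishability of causal structures

### A. Classical marginals

We now turn witnesses into falsifying data. The ingredients are familiar from other causal tests: chaining, perfect correlations, and intermediate variables that are nearly constant or have small entropy [16].

**Theorem 3.** *Let $\mathcal G$ be a DAG or an MRF, and $\mathcal M$ a marginal scenario on its $n$ nodes.*

*(a) If $\ell=\infty$, no distribution falsifies $\mathcal G$, and $\Pi_{\mathcal M}(\Gamma^*\cap L_{\mathcal G})=\Pi_{\mathcal M}(\Gamma^*)$.*

*(b) If $\ell<\infty$, then $\mathcal G$ is falsifiable for every choice of alphabets, and $\Pi_{\mathcal M}(\Gamma^*\cap L_{\mathcal G})\subsetneq\Pi_{\mathcal M}(\Gamma^*)$.*

*(c) With the convention $1/\infty=0$,*
$$
\frac1\ell\le\delta\le\frac{\Lambda_n}{\ell}. \tag{3}
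$$

*Proof.—* (a) Here $\mathcal I(\mathcal G)\subset\mathcal I([\mathcal M]_2)$, so Th. 1 gives a compatible extension of the marginals of any $P$. For a limit of entropy vectors, apply this to each term of the sequence. The new vectors are bounded, because their single-variable entropies are unchanged. A subsequence converges to a point of $\Gamma^*\cap L_{\mathcal G}$ with the required projection.

(b) Let $a=v_0,\dots,v_\ell=b$ be a witness, and $C$ the conditioning set that it avoids. Every compatible $Q$ satisfies $(a\perp b|C)$. Define
$$
\varepsilon(Q)=\sum_{i=1}^{\ell}Q(X_{v_{i-1}}\ne X_{v_i})+\sum_{c\in C}Q(X_c\ne0).
$$
We claim that every compatible $Q$ obeys
$$
\min\{Q(X_a=0),\,Q(X_a=1)\}\le\tfrac32\,\varepsilon(Q), \tag{4}
$$
$$
H(X_a)\le\sum_{i=1}^{\ell}H(X_{v_{i-1}}|X_{v_i})+\sum_{c\in C}H(X_c). \tag{5}
$$

For Eq. (4), put $q_{xy}=Q(X_a=x,X_b=y,X_C=0)$. Conditional independence and $q_{01}+q_{10}\le\varepsilon$ give $q_{00}q_{11}=q_{01}q_{10}\le(\varepsilon/2)^2$. So $q_{xx}\le\varepsilon/2$ for some $x\in\{0,1\}$, while $Q(X_a=x)\le q_{xx}+\varepsilon$.

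For Eq. (5), write $H(X_a)=H(X_a|X_b)+I(X_a:X_b)$. The first term is at most the first sum, by the triangle inequality for conditional entropy. The second is at most $I(X_a:X_b|X_C)+H(X_C)=H(X_C)$. Only Shannon inequalities were used, so Eq. (5) holds on all of $\Gamma^*\cap L_{\mathcal G}$.

Every term of Eqs. (4) and (5) is determined by a measured marginal. Both inequalities are violated if the variables on the witness equal one uniform bit and all other variables equal $0$.

(c) The case $\ell=\infty$ follows from (a), and the upper bound follows from Th. 2.

For the lower bound, keep the same witness. Give its nodes an alphabet of size $q$ and all other nodes a binary alphabet. Under $P$, let the variables on the witness be equal and uniform, and let the others be $0$. Choose contexts $M_i\supset\{v_{i-1},v_i\}$, and let $w$ select $M_i$ with $i$ uniform in $\{1,\dots,\ell\}$.

Given a compatible $Q$, let $T=\{x:Q(X_a=x)\le q^{-1/2}\}$. At most $q^{1/2}$ values lie outside $T$, so $P(X_a\notin T)\le q^{-1/2}$. By conditional independence,
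$$
Q(X_a=X_b\in T)=\sum_{x_C}\sum_{x\in T}Q(X_a=x,x_C)\,Q(X_b=x|x_C)\le2^{|C|}q^{-1/2}.
$$
On the other hand, this event occurs whenever $X_{v_0}=X_{v_1}\in T$ and $X_{v_{i-1}}=X_{v_i}$ for all $i\ge2$. The $i$th of these conditions concerns only $M_i$. The union bound gives
$$
Q(X_a=X_b\in T)\ge1-q^{-1/2}-\sum_{i=1}^{\ell}d(P_{M_i},Q_{M_i}).
$$
Hence $\ell\,\delta_w\ge1-(1+2^{|C|})q^{-1/2}$, and we let $q\to\infty$. $\square$

The proofs of (a), (b), and the lower bound in (c) work for an arbitrary list of independence relations. In particular, a DAG with hidden classical, quantum, or postquantum nodes satisfies its observed $d$-separations [5], so (b) and $\delta\ge1/\ell$ remain valid for it. Part (a) and the upper bound need not, because such a DAG can impose further constraints.

The theorem also controls the cost of an experiment. A *test* measures one context per run, possibly chosen adaptively, on independent samples. It must reject with probability at most $1/3$ under every compatible distribution. It *detects* $P$ if it rejects with probability at least $2/3$ under $P$.

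**Observation 1.** *Let $\mathcal G$ be a DAG with at most $\Delta$ parents per node, and let $\ell<\infty$. A test that detects any distribution needs at least $\ell/(3\Lambda_n)$ runs. For any alphabets, some distribution is detected with $O(\ell+\Delta)$ runs.*

*Proof.—* By Th. 2 and the minimax theorem, there is a random cut $\mathcal F$ containing each context with probability at most $\Lambda_n/\ell$. Let $Q^{\mathcal F}$ be compatible and agree with $P$ outside $\mathcal F$. The experiments under $P$ and $Q^{\mathcal F}$ can be coupled to coincide until a context of $\mathcal F$ is chosen. The experiment under $P$ is independent of $\mathcal F$, so in $R$ runs this happens with probability at most $R\Lambda_n/\ell$. Detection requires this to be at least $1/3$.

For the second claim, use the data of Th. 3(b) on a shortest fill path, so that $|C|\le\Delta$. Spend $k$ runs on each event in $\varepsilon(Q)$ and $k$ runs on $X_a$. Reject if none of the events occurs and both values $0,1$ of $X_a$ have frequency at least $2/5$. By Eq. (4), a compatible $Q$ either gives one of these values probability at most $1/3$, or has $\varepsilon(Q)\ge2/9$. In the latter case it is rejected with probability at most $e^{-2k/9}$. By Chebyshev's inequality for the frequencies, a sufficiently large absolute constant $k$ meets both requirements. $\square$

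### B. Quantum marginals

Let each node now carry a finite-dimensional quantum system. Following Ref. [8], call a state *compatible* with $\mathcal G$ if its conditional mutual information vanishes for every relation in $\mathcal I(\mathcal G)$. In this subsection $\mathcal G$ may also have hidden nodes outside $V$, of any finite dimension. Define $\delta^{\rm qu}_w$ as in Eq. (1), using the trace distance and taking the supremum over all states on $V$ and all local dimensions.

Call $\mathcal F\subset\mathcal M$ a *multicut* if no two nodes that are nonadjacent in $\mathcal G$ are connected in $[\mathcal M\setminus\mathcal F]_2$.

**Theorem 4.** *For every DAG or MRF, with or without hidden nodes, and all $\mathcal M$ and $w$,*
$$
\delta^{\rm qu}_w=\min\{w(\mathcal F):\ \mathcal F\text{ is a multicut}\}. \tag{6}
$$
*The structure is unfalsifiable if and only if the nodes of each connected component of $[\mathcal M]_2$ are pairwise adjacent in $\mathcal G$.*

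We use two published results.

- If $I(a:b|C)_\sigma=0$, then $\sigma_{ab}$ is separable [17]. In particular, it has a positive partial transpose (PPT).
- The quantum de Finetti theorem [18]. Let $\omega_k$ be permutation-invariant states on $k=1,2,\dots$ copies of a finite-dimensional system, each a marginal of the next. Then $\omega_k=\int\tau^{\otimes k}d\nu(\tau)$ for a single probability measure $\nu$ on states.

The rigidity of $W$ states in the first step below is also known [10], and we recall its proof.

*Proof.—* Given a multicut $\mathcal F$ and a state $\rho$, take the tensor product of the marginals of $\rho$ on the components of $[\mathcal M\setminus\mathcal F]_2$, with a pure state on each hidden node. Adjacent nodes are never separated. Hence, for every $(A\perp B|C)\in\mathcal I(\mathcal G)$, each factor misses $A$ or misses $B$. Conditional mutual information is additive over the factors, so the product is compatible. It agrees with $\rho$ on all contexts outside $\mathcal F$. This proves "$\le$" in Eq. (6), and unfalsifiability when $\emptyset$ is a multicut.

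It remains to prove "$\ge$". Call a state on $V$ *admissible* if its marginal on each nonadjacent pair is PPT. Observed marginals of compatible states are admissible, since each nonadjacent pair is separated by some set.

*Step 1: a rigid state.* For $k\ge2$, let $|W_k\rangle$ be the uniform superposition of the $k$-qubit strings with a single $1$. Each of its two-qubit marginals is
$$
\frac{k-2}{k}|00\rangle\langle00|+\frac2k|\Psi^+\rangle\langle\Psi^+|,\qquad|\Psi^+\rangle=\frac{|01\rangle+|10\rangle}{\sqrt2}. \tag{7}
$$
This is not PPT: the block of its partial transpose on $|00\rangle,|11\rangle$ has determinant $-1/k^2$.

Suppose that a state of $k$ qubits has the marginal (7) on each consecutive pair. Its support is fixed by adjacent transpositions, so it lies in the symmetric subspace. The absence of $|11\rangle$ restricts the support to the span of $|0\dots0\rangle$ and $|W_k\rangle$. Each qubit is excited with probability $1/k$, so the state is $|W_k\rangle$.

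For every path of $[\mathcal M]_2$ whose ends are nonadjacent in $\mathcal G$, distribute a separate $W$ state among the nodes of that path. Let $\rho$ be the product of all these states, with a fixed state on any unused node. For every admissible $\tau$ on the same system,
$$
\mathcal F(\tau)=\{M:\tau_M\ne\rho_M\}\quad\text{is a multicut.} \tag{8}
$$
Indeed, otherwise one of these paths would survive in $[\mathcal M\setminus\mathcal F(\tau)]_2$. The restriction of $\tau$ to its qubits would be a $W$ state, whose end qubits are not PPT. This contradicts admissibility, since local partial traces preserve PPT.

*Step 2: many copies.* For each $N$, choose a compatible state whose weighted error with respect to $\rho^{\otimes N}$ is at most $\delta_w^{\rm qu}+1/N$. Trace out its hidden nodes and average over permutations of the $N$ copies. Each permutation is a product of local unitaries, so the result is admissible. By convexity of the trace distance, the error has not increased.

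By compactness and a diagonal argument, along a subsequence of values of $N$ the marginals on the first $k$ copies converge for every $k$. The limits $\omega_k$ are admissible and satisfy the hypotheses of the de Finetti theorem. Partial traces do not increase the trace distance, so
$$
\omega_k=\int\tau^{\otimes k}d\nu(\tau),\qquad\sum_Mw_M\,d\big((\omega_k)_M,\rho_M^{\otimes k}\big)\le\delta_w^{\rm qu}. \tag{9}
$$

We claim that $\nu$-almost every $\tau$ is admissible. Fix a nonadjacent pair $a,b$. The partial transposes
$$
(\omega_k)_{ab}^{T_b}=\int\big(\tau_{ab}^{T_b}\big)^{\otimes k}d\nu(\tau)
$$
are states, and again satisfy the hypotheses of the de Finetti theorem. They therefore equal $\int\xi^{\otimes k}d\nu'(\xi)$ for a measure $\nu'$ on states. Thus $\nu'$ and the law of $\tau_{ab}^{T_b}$ are compactly supported measures on Hermitian matrices with the same moments. They coincide by the Stone–Weierstrass theorem. Hence $\tau_{ab}^{T_b}\ge0$ almost surely.

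*Step 3: detecting each discrepancy.* Fix $M$. Perform an informationally complete measurement on each of $k$ copies of this context. Accept if all frequencies are within $k^{-1/3}$ of the probabilities predicted by $\rho_M$. As $k\to\infty$, the acceptance probability for $\tau_M^{\otimes k}$ tends to $1$ if $\tau_M=\rho_M$, and to $0$ otherwise. Dominated convergence gives
$$
\liminf_{k\to\infty}d\big((\omega_k)_M,\rho_M^{\otimes k}\big)\ge\nu\{\tau:\tau_M\ne\rho_M\}.
$$
By Eq. (9), $\delta_w^{\rm qu}\ge\int w(\mathcal F(\tau))\,d\nu(\tau)$, and Eq. (8) proves Eq. (6).

Finally, if $\emptyset$ is not a multicut, Eq. (8) shows that $\rho$ falsifies the structure. $\square$

## VI. Examples

### A. The three cases of Ref. [1]

For undirected graphs, $\mathcal I(K)\subset\mathcal I(K')$ holds exactly when $K'$ is a subgraph of $K$.

Let the contexts be the edges of a four-cycle, as in the CHSH scenario, and let $\mathcal G$ be the MRF on that cycle. Every triangulation strictly contains $\mathcal G$. This is case (ii) of Ref. [1], and case (i) does not apply. Nevertheless $\ell=\infty$, so no joint distribution has marginals that falsify $\mathcal G$.

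Next, let the contexts be the edges of the five-cycle $1,2,3,4,5$, and let $\mathcal G$ be this cycle with the chord $13$. A triangulation needs two chords, so none is contained in $\mathcal G$. The one with chords $24$ and $25$ does not contain $\mathcal G$. This is case (iii), and again $\ell=\infty$.

For DAGs, by contrast, Th. 3 shows that condition (i) of Ref. [1] is also necessary. Let $K$ join two nodes whenever $[\mathcal M]_2$ has a path between them whose interior is later than both [13]. Any path of $K$ with this property expands into a walk of $[\mathcal M]_2$ with the same property. Hence any two earlier neighbors of a node are adjacent in $K$, so $K$ is a triangulation of $[\mathcal M]_2$. For the same reason, $K$ has no fill path if $\ell=\infty$. Lemma 1 then gives $\mathcal I(\mathcal G)\subset\mathcal I(K)$.

### B. Optimality of the bounds in Theorem 3

**Observation 2.** *If $\mathcal G$ is a complete DAG with one arrow removed, then $\delta=1/\ell$ for every $\mathcal M$.*

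*Proof.—* Let $a\to b$ be the missing arrow, and assume $\ell<\infty$. Measure distances from $a$ in the restriction of $[\mathcal M]_2$ to $\{a\}\cup V_b$. By Lemma 1, $b$ is at distance $\ell$. For $1\le j\le\ell$, the contexts containing nodes at both distances $j-1$ and $j$ form a cut. These $\ell$ cuts are disjoint, so one has weight at most $1/\ell$. Theorems 2 and 3 give the claim. $\square$

**Observation 3.** *There are a constant $c>0$ and DAGs with arbitrarily many nodes for which $\ell<\infty$ and $\delta\ge c\log n/\ell$, with two variables in each context.*

The construction uses expanders, as do the lower bounds for multicut relaxations [19]. An entropy argument is needed in addition, because a compatible distribution need not arise from a cut.

*Proof.—* There is $\gamma>0$ such that, for arbitrarily large $N$, some 3-regular graph on $\{1,\dots,N\}$ has at least $\gamma|S|$ edges leaving each set $S$ with $|S|\le N/2$ [20]. Its balls of radius $\lfloor\log_2(N/6)\rfloor$ have at most $N/2$ nodes. By Hall's theorem, there is a permutation $f$ such that each $i$ is at distance more than $\log_2(N/6)$ from $f(i)$.

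Replace each edge by a path of length $s$, where $1\le s\le N$, and call the result the *core*. Attach a new node $a_i$ to $i$ and a new node $b_i$ to $f(i)$. The contexts are the edges of this graph, so $|\mathcal M|\le4Ns$ and $n\le3Ns$. Order the nodes as $a_1,b_1,\dots,a_N,b_N$, followed by the core. Let $\mathcal G$ contain all forward arrows except the arrows $a_i\to b_i$. By Lemma 1,
$$
s\log_2(N/6)\le\ell<\infty.
$$

Under $P$, all core variables equal one uniform string $Z\in\{0,1\}^N$, and $X_{a_i}=X_{b_i}=Z_i$. Let $Q$ be compatible, and write $\sum_Md(P_M,Q_M)=\eta N$. We show that $\eta$ is bounded below by a positive constant.

Let $Y_i$ be the variable at the expander node $i$, and $D$ the number of expander edges whose ends have different values. Then $\mathbb E_QD\le\eta N$. Grouping the nodes into classes $S$ of equal value and using expansion gives
$$
\#\{(i,j):Y_i\ne Y_j\}=\sum_S|S|(N-|S|)\le2ND/\gamma.
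$$
The distance of the law of $Y_j$ from uniform is at most the error on the context $\{a_j,j\}$. Averaging over $j$, we find a node $j$ with
$$
\frac1N\sum_iQ(Y_i\ne Y_j)+d(Q_{Y_j},\text{uniform})\le(2/\gamma+1)\eta.
$$
Couple $Y_j$ optimally to a uniform string $Z'$. Adding the errors on the attached edges shows that the averages over $i$ of $\Pr(X_{a_i}\ne Z'_i)$ and of $\Pr(X_{b_i}\ne Z'_i)$ are each at most $\theta=(2/\gamma+2)\eta$. The probabilities $p_i=Q(X_{a_i}\ne X_{b_i})$ thus average to at most $2\theta$.

Let $R_i$ denote all variables preceding $a_i$, and $h$ the binary entropy. Compatibility gives $I(X_{a_i}:X_{b_i}|R_i)=0$. By Fano's inequality,
$$
H(X_{a_i}X_{b_i}|R_i)=H(X_{a_i}|X_{b_i}R_i)+H(X_{b_i}|X_{a_i}R_i)\le2h(p_i).
$$
If $\theta\le1/40$, the chain rule and the concavity of $h$ would give
$$
N=H(Z')\le\sum_iH(X_{a_i}X_{b_i}|R_i)+\sum_iH(Z'_i|X_{a_i})\le3N\,h(1/20)<N.
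$$
Therefore $\eta\ge\eta_0=1/[40(2/\gamma+2)]$. For uniform $w$,
$$
\delta\ge\frac{\eta_0}{4s}\ge\frac{\eta_0\log_2(N/6)}{4\ell}.
$$
Since $n\le3N^2$, the claim follows. $\square$

For $s=1$, the gap stays above a positive constant although the length of the shortest witness tends to infinity.

### C. Classical versus quantum marginals

For the chain $a\to c\to b$ with contexts $\{a,c\}$ and $\{c,b\}$, the classical gap is zero. By Th. 4, the quantum gap for equal weights is exactly $1/2$.

The classical analogue of Eq. (6), with cuts in place of multicuts, is false. Take $a\to c\to b\to d$, with contexts $\{a,b\}$ and $\{c,d\}$ of equal weight. The only cut has weight $1$. If the alphabet of $c$ is at least as large as that of $b$, then $c$ can sample the value of $b$ and pass it on, reproducing $P_{ab}$. Otherwise $b$ can copy $c$, and $P_{cd}$ is reproduced. Hence $\delta_w\le1/2$. No such relay can entangle two nonadjacent nodes of a compatible quantum state, whatever the dimensions.

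## VII. Conclusion

Whether limited marginals can falsify a Bayesian network or a Markov random field is decided by the existence of a witness. The length of the shortest witness determines the largest possible violation up to a factor $O(\log n\log\log n)$. For quantum Markov structures, the largest violation is exactly a minimum multicut.

Two questions remain open here. We do not know whether the factor $\log\log n$ in Eq. (3) is needed. Also, for DAGs with classical outcomes and hidden sources, whether classical, quantum, or postquantum, we have proven only that a witness forces a gap of at least $1/\ell$. Theorem 4 does not settle that setting, since it defines compatibility through the conditional mutual information of a joint state. A full criterion there must also account for Bell-type inequalities.
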